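\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\title{Second-Order Accurate Wild Bootstrap Inference for Linear Regressions with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{Li} showed that a modified wild bootstrap consistently estimates the distribution of a heteroskedasticity-robust $t$-ratio when the number of covariates is proportional to the sample size $n$. We show that its error can be of order $n^{-1/2}$, like that of the normal approximation, and we give a correction that lowers the error to order $n^{-1}$. This rate is optimal. It holds for smooth errors and bounded means and regressors, under a design condition that allows the covariates to be any fixed fraction of the sample. When the maximal leverage $\bar h$ approaches one half, the worst-case optimal rate becomes $\min\{n^{-1/2},[n(1-2\bar h)]^{-1}\}$, and the same procedure attains it.
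\end{abstract}

\section{Introduction}

Empirical studies often estimate a treatment coefficient by least squares while controlling for $q_n$ covariates, where $q_n$ is a sizeable fraction of the sample size $n$. Conventional heteroskedasticity-robust standard errors are then inconsistent. \cite{CJN}, \cite{KSS} and \cite{Joch} construct consistent replacements, and \cite{AS} extend the leave-out approach to many restrictions. Recent work on clustered errors includes \cite{KMWZ} and \cite{Chen}. These results concern first-order validity.

The classical reason to bootstrap a $t$-ratio is second-order accuracy, that is, an approximation error of smaller order than $n^{-1/2}$. With few regressors, bootstrap and analytical refinements are well understood; see \cite{Liu}, \cite{DMN} and \cite{GU}. \cite{Mammen} studies rates in growing dimension, but with $q_n/n\to0$. The closest work to ours is \cite{Li}, who rescales the wild bootstrap residuals so that the bootstrap cdf $F_n^*$ and the true cdf $F_n$ of Jochmans's $t$-ratio satisfy $\sup_c|F_n(c)-F_n^*(c)|=o_p(1)$ even if $q_n/n\nrightarrow0$. That theorem gives no rate. We know of no bootstrap that has been proved second-order accurate in this setting.

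In this paper, we construct one. An Edgeworth expansion shows that $F_n$ has two coefficients of order $n^{-1/2}$. We estimate them by a regularized leave-two-out method and use the estimates to transform Li's bootstrap draws. The new procedure is consistent under Li's assumptions. Under additional smoothness, moment and design conditions, its error is $O_p(n^{-1})$, and the resulting one-sided and equal-tailed tests have size error $O(n^{-1})$. We also prove matching lower bounds for estimating $F_n$. They show that some design condition is unavoidable: there are designs with leverage near one half in which no estimator of $F_n$ is uniformly second-order accurate.

\section{Model and Setup}

We study the null hypothesis $H_0:\beta=\beta_0$ in
\begin{equation}
y_i=x_i\beta+w_i'\gamma+u_i,\qquad i=1,\dots,n,
\end{equation}
with $x_i\in\mathbb R$ and $w_i\in\mathbb R^{q_n}$. In stacked form, $y=x\beta+W\gamma+u$. Let $M$ be the orthogonal projection onto the orthogonal complement of the columns of $W$, and let $\bar h=\max_i(1-M_{ii})$. Define
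\[
v=Mx,\quad V=v'v,\quad H=M-\frac{vv'}V,\quad m_i=\sqrt{M_{ii}},\quad z_i=\frac{v_i}{m_i},\quad D=\diag(z_i^2).
\]
The OLS estimator is $v'y/V$, and the $t$-ratio of \cite{Joch} is
\begin{equation}\label{eq:t}
t_n=\frac{v'(y-x\beta_0)}{\sqrt{\max\{y'DHy,\,1/n\}}}.
\end{equation}
The floor $1/n$ only ensures that $t_n$ is defined.

Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $y_i$ given the design, and let $s^2=\sum_iv_i^2\sigma_i^2$. The symbol $\circ$ and powers of vectors denote entrywise operations. We will show that the null cdf of $t_n$ is close to
\[
G_{\kappa,\lambda}(c)=\Phi(c)+\phi(c)\Big\{\frac{\kappa}6(2c^2+1)+\frac\lambda2c^2\Big\},
\]
where $\Phi$ and $\phi$ are the standard normal cdf and density, $\kappa=K/s^3$, $\lambda=\Lambda/s^3$, and
\[
K=\sum_iv_i^3E[u_i^3],\qquad \Lambda=\mu'DH(v\circ\sigma^2).
\]
The coefficient $\kappa$ is the skewness of the OLS estimator. The coefficient $\lambda$ appears because the variance estimator in (\ref{eq:t}) depends on the level of $y$. It vanishes under homoskedasticity.

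\section{Corrected Wild Bootstrap Procedure}

The first two steps generate the bootstrap statistic of \cite{Li}. The remaining steps correct it.

\medskip\noindent\textbf{Step 1:} Compute $Y=y-x\beta_0$, $\tilde u=MY$ and $\hat\mu=y-\tilde u$. Set
\[
\acute\Sigma=y'D\tilde u,\qquad\hat\Sigma=\sum_iv_i^2\tilde u_i^2,\qquad\hat s^2=\max\{\acute\Sigma,1/n\},\qquad\sigma^*=\hat s\,\hat\Sigma^{-1/2}\tilde u,
\]
with $\sigma^*=0$ if $\hat\Sigma=0$.

\medskip\noindent\textbf{Step 2:} Draw i.i.d.\ weights $\omega_i$ with mean zero and variance one. Obtain $t_n^*$ by evaluating (\ref{eq:t}) at $y^*=\hat\mu+\sigma^*\circ\omega$. The bootstrap counterparts of $\kappa$ and $\lambda$ are
\[
\kappa^*=\hat s^{-3}E[\omega_1^3]\sum_iv_i^3\sigma_i^{*3},\qquad\lambda^*=\hat s^{-3}\hat\mu'DH(v\circ\sigma^{*2}).
\]

\noindent\textbf{Step 3:} For $i\ne j$, let $\rho_{ij}=M_{ij}/(m_im_j)$, let $\varsigma_{ij}$ be its sign ($+1$ if it is zero), and let $\delta_{ij}=\max\{1-|\rho_{ij}|,n^{-1/2}\}$. With $\psi^{(1)}_{ij}=z_i^3$ and $\psi^{(2)}_{ij}=z_iz_j^2$, compute for $l=1,2$
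\[
A^{(l)}_{ij}=\frac{M_{ij}}{2m_i}\left(\frac{\psi^{(l)}_{ij}+\varsigma_{ij}\psi^{(l)}_{ji}}{1+|\rho_{ij}|}+\frac{\psi^{(l)}_{ij}-\varsigma_{ij}\psi^{(l)}_{ji}}{\delta_{ij}}\right),\qquad
\hat U_l=\sum_{i\ne j}A^{(l)}_{ij}\tilde u_iY_iY_j,
\]
and then
\begin{align*}
\hat K&=\sum_iv_iz_i^2Y_i^2\tilde u_i+2\hat U_1,\\
\hat\Lambda&=\hat U_2-\hat U_1+\beta_0\sum_i\frac{(MDx)_iv_i}{M_{ii}}Y_i\tilde u_i-\frac{(y'Dv)\acute\Sigma}V .
\end{align*}
Let $\hat\kappa$ and $\hat\lambda$ be $\hat K/\hat s^3$ and $\hat\Lambda/\hat s^3$, each clipped to $[-n^{-1/4},n^{-1/4}]$.

\medskip\noindent\textbf{Step 4:} Set $t_n^\dagger=\mathsf g(t_n^*)$, where
\[
\mathsf g(t)=b_0+t+b_1t^2+\frac{b_1^2t^3}3,\qquad b_0=\frac{\kappa^*-\hat\kappa}6,\qquad b_1=\frac{\kappa^*-\hat\kappa}3+\frac{\lambda^*-\hat\lambda}2 .
\]

\noindent\textbf{Step 5:} Let $F_n^\dagger$ be the cdf of $t_n^\dagger$ given the data, computed by repeating the draws. At level $\alpha$, the left-tailed test rejects if $F_n^\dagger(t_n)\le\alpha$, and the right-tailed test rejects if $F_n^\dagger(t_n)>1-\alpha$. The equal-tailed test combines the two at level $\alpha/2$.

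\medskip
\textbf{Comment 1.} If the floor in $\delta_{ij}$ never binds, then
\[
\hat U_l=\sum_{i\ne j}m_iM_{ij}\psi^{(l)}_{ij}\,Y_j\cdot Y_i\,\frac{M_{jj}\tilde u_i-M_{ij}\tilde u_j}{M_{ii}M_{jj}-M_{ij}^2}.
\]
The factor after the dot is a leave-two-out estimator of $\sigma_i^2$ of the kind used by \cite{AS}. It does not exist when $|\rho_{ij}|=1$, as in a two-period panel. Step 3 splits the weight on each pair into a stable part and an unstable part, and regularizes only the latter. The unstable part is zero when $|\rho_{ij}|=1$.

\textbf{Comment 2.} The map $\mathsf g$ is the monotone cubic transformation of \cite{Hall}. Its coefficients are computed once, in $O(n^2)$ operations given $M$. The proof below also shows that the analytical approximation $G_{\hat\kappa,\hat\lambda}$ has the same rate as $F_n^\dagger$. The gain comes from Step 3.

\section{Asymptotic Theory}

Our first assumption is used only for consistency. Appendix \ref{app:ass} shows that it follows from Assumptions 1--4 of \cite{Li}. Let $\cF_n$ be a $\sigma$-field for which $(x,W)$ is measurable, and take $\mu_i$ and $\sigma_i^2$ conditional on $\cF_n$. Write $e=E[u|\cF_n]$ and $\epsilon=u-e$.

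\begin{assumption}\label{a1}
Given $\cF_n$, the $\epsilon_i$ are uncorrelated, and they are independent across the cells of a partition whose cells have bounded size. Moreover, $|v'e|+\max_i|\mu_i|=o_p(\sqrt n)$ and
\[
\max_i\big(E[\epsilon_i^4|\cF_n]+\sigma_i^{-2}+M_{ii}^{-1}\big)+\|e\|+\frac nV+\frac1n\sum_iv_i^4=O_p(1).
\]
\end{assumption}

For rates, we condition on the design and fix a constant $L$. We call a random variable $\xi$ \emph{regular} if it has mean zero, variance one and a density $p$, and there is a function $\tau$, its Stein kernel, such that
\[
\tau(t)p(t)=\int_t^\infty rp(r)\,dr\ \text{ for a.e.\ }t,\qquad E[\xi^8]+E[\tau(\xi)^4]\le L.
\]

\begin{assumption}\label{a2}
$(x,W)$ is nonrandom and $u_i=\sigma_i\xi_i$, where $L^{-1}\le\sigma_i^2\le L$ and the $\xi_i$ are independent and regular. Their distributions may differ.
\end{assumption}

\begin{assumption}\label{a3}
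$\min_iM_{ii}\ge L^{-1}$, $n/L\le V\le Ln$, and
\[
\zeta_n:=1+\max_i\big(|v_i|+|x_i\beta_0|+|w_i'\gamma|\big)\le Ln^{1/10}.
\]
\end{assumption}

\begin{assumption}\label{a4}
The $\omega_i$ are drawn independently of each other and of the data from a fixed distribution with mean zero, variance one and a finite fourth moment.
\end{assumption}

The rate depends on the design through the observable index $R_n\ge1$ given by
\begin{equation}\label{eq:R}
R_n^2=1+\frac1V\sum_{i\ne j}M_{ij}^2d_{ij}^2,\qquad d_{ij}=\frac{|z_i-\varsigma_{ij}z_j|}{\delta_{ij}}.
\end{equation}
Let $F_n$ be the cdf of $t_n$, and let $F_n^*$ be the cdf of $t_n^*$ given the data.

\begin{theorem}\label{th1}
Let $H_0$ be true.

(i) Under Assumptions \ref{a1} and \ref{a4}, both $\sup_c|F_n(c)-F_n^*(c)|$ and $\sup_c|F_n(c)-F_n^\dagger(c)|$ are $o_p(1)$.

(ii) Let Assumptions \ref{a2}--\ref{a4} hold with regular weights, for example Gaussian ones. Then
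\begin{equation}\label{eq:main}
\Big(E\sup_{c\in\mathbb R}|F_n(c)-F_n^\dagger(c)|^2\Big)^{1/2}\le C\,\frac{\zeta_n^5R_n}n,
\end{equation}
and, for each $\alpha\in(0,1)$,
\begin{equation}\label{eq:size}
\big|P[F_n^\dagger(t_n)\le\alpha]-\alpha\big|\le C_\alpha\frac{\zeta_n^5R_n}n .
\end{equation}
Here $C$ depends only on $L$, and $C_\alpha$ only on $L$ and $\alpha$. In addition,
\begin{equation}\label{eq:edge}
\sup_c|F_n(c)-G_{\kappa,\lambda}(c)|\le C\zeta_n^4/n,\qquad\sup_c|F_n^*(c)-G_{\kappa^*,\lambda^*}(c)|=O_p(\zeta_n^4/n).
\end{equation}
\end{theorem}

Part (i) contains Theorem 1 of \cite{Li} and does not need its condition on $\max_i|\hat\mu_i|$. Part (ii) gives the rate $n^{-1}$ whenever $\zeta_n$ and $R_n$ are bounded. The next result bounds $R_n$.

\begin{proposition}\label{pr1}
Suppose that $V>0$ and $\min_iM_{ii}>0$.

(i) Let $\underline\delta$ be the smallest nonzero value of $1-|\rho_{ij}|$, or $1$ if there is none. Then $R_n\le3\min\{\sqrt n,1/\underline\delta\}$, and $\underline\delta\ge1-2\bar h$.

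(ii) Let $x=W\pi+Q+\eta$, where, given $W$, the vectors $\pi$ and $Q$ are fixed and $\eta$ has mean zero and covariance matrix at most $LI$. If $n/V=O_p(1)$, then $R_n=O_p(n^{1/4}+\|Q\|)$.
\end{proposition}

Thus a random regressor with a linear conditional mean gives the rate $\zeta_n^5n^{-3/4}$ for every $W$ with leverage bounded away from one. If $\zeta_n$ is bounded, second-order accuracy requires only $\|Q\|=o_p(\sqrt n)$.

We now turn to lower bounds. Take $\beta=\beta_0=0$ and define
\[
\mathcal M(x,W)=\inf_{\hat F}\ \sup\ E|\hat F-F_n(0)|.
\]
The infimum is over all estimators. The supremum is over all errors satisfying Assumption \ref{a2} and all $\gamma$ with $\max_i|w_i'\gamma|\le1$. Since $F_n(0)=P[v'u\le0]$, the bounds apply to every choice of positive standard error.

For $k\ge2$ with $2k$ dividing $n$, the \emph{paired design} $W_k$ divides the sample into blocks of $k$ pairs. Its columns span the vectors that are constant on each pair and sum to zero on each block. Every leverage equals $1/2-1/(2k)$. We index the members of pair $g$ by $g1$ and $g2$.

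\begin{theorem}\label{th2}
Let $L$ exceed a sufficiently large absolute constant. There are $c_0>0$ and $n_0$, depending only on $L$, such that the following hold if $n\ge n_0$, $n/L\le V\le Ln$ and $\max_i|v_i|\le L$.

(i) For every design, $\mathcal M(x,W)\ge c_0/n$.

(ii) For the paired design,
\[
\mathcal M(x,W_k)\ge c_0\,n^{-3/2}\min\{1,k/\sqrt n\}\sum_g|v_{g1}^3+v_{g2}^3|.
\]
\end{theorem}

For (\ref{eq:edge}), we solve Stein's equation twice and use Stein kernels. This device is taken from \cite{FL}, who credit \cite{KP}; \cite{Koike} uses Stein kernels to study the bootstrap for maxima. Here we adapt it to a denominator that contains a high-dimensional quadratic form.

\section{Examples}

Throughout this section, $\zeta_n$ is bounded and Assumptions \ref{a2} and \ref{a3} hold.

\textbf{One-way fixed effects.} Within a group of size $T\ge2$ we have $|\rho_{ij}|=1/(T-1)$. Hence $\underline\delta\ge1/2$, and the rate is $n^{-1}$ in every panel without singletons, balanced or not.

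The uncorrected bootstrap does not achieve this. Take $T=3$, $x=(2,-1,-1)'$ in each group, and i.i.d.\ errors with variance one and third moment $\kappa_3<0$. Then $\kappa=\kappa_3/\sqrt{2n}$ and $F_n(0)=1/2+\phi(0)\kappa/6+O(n^{-1})$. Symmetric weights, including Gaussian and Rademacher weights, give $F_n^*(0)\ge1/2$. Regular weights with $E[\omega_1^3]=1$ give $\kappa^*/\kappa\to1/\sqrt6$ in probability, because $E[\tilde u_i^2]=2/3$ and $E[\tilde u_i^3]=2\kappa_3/9$. In both cases the error is at least of order $n^{-1/2}$.

\textbf{Continuous covariates.} Let $W$ have i.i.d.\ $N(0,1)$ entries with $\limsup q_n/n<1$. For a unit vector $a$, the beta variable $a'Ma$ concentrates exponentially around $1-q_n/n$. Polarization and a union bound give $\max_{i\ne j}|\rho_{ij}|=o_p(1)$. The rate is again $n^{-1}$, however close the limit of $q_n/n$ is to one.

\textbf{Leverage near one half.} In the paired design, let $x_i=\pm1$ be constant on blocks. Then $v=x$ and $k=1/(1-2\bar h)$, so Theorem \ref{th2}(ii) gives a lower bound of order
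\[
\min\Big\{\frac1{\sqrt n},\ \frac1{n(1-2\bar h)}\Big\}.
\]
By Theorem \ref{th1} and Proposition \ref{pr1}(i), $F_n^\dagger$ attains this rate in every design with $\bar h<1/2$. In this example, therefore, $F_n$ can be estimated with uniform second-order accuracy if and only if $\sqrt n(1-2\bar h)\to\infty$.

\textbf{Randomized treatment.} In the paired design, let $k\asymp\sqrt n$ and let the $x_i$ be independent random signs. If $\bar x$ is the mean of $x$ in the block of pair $g$, then $|v_{g1}^3+v_{g2}^3|\ge\frac32|\bar x|(x_{g1}-x_{g2})^2$. The sum over a block is at least of order $\sqrt k$ with probability bounded away from zero, and the blocks are independent. Hence $\mathcal M(x,W_k)$ is at least of order $n^{-3/4}$ with probability approaching one. This matches the rate from Proposition \ref{pr1}(ii).

\section{Conclusion}

A leave-two-out correction makes the wild bootstrap second-order accurate with proportionally many covariates and heteroskedasticity of unknown form. For bounded $\zeta_n$, its rate is optimal in every design with bounded $R_n$, and it is optimal in the worst case as the leverage approaches one half.

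The results have limits. The rates require independent errors with densities and a correctly specified mean, and Rademacher weights are covered only by Theorem \ref{th1}(i). We have not optimized the power of $\zeta_n$, and we do not claim that $R_n/n$ is optimal in every design. For symmetric two-sided tests, (\ref{eq:edge}) shows that normal critical values already have size error $O(\zeta_n^4/n)$, and we claim no further gain. A correction of the next term and a simulation study are left for future work.

\newpage
\appendix
\begin{center}{\Large Supplementary Appendix}\end{center}

Appendix \ref{app:ass} discusses the assumptions. Appendices \ref{app:th1}--\ref{app:th2} prove Theorem \ref{th1}, Proposition \ref{pr1} and Theorem \ref{th2}.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p=(E\|X\|^p)^{1/p}$. Constants $C$ depend only on $L$ and may change from line to line, and $\zeta=\zeta_n$. We repeatedly use the inequalities of \cite{Whittle}. For independent centered variables $\xi_i$ and $p\ge2$, they state that
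\begin{equation}\label{eq:wh}
\|a'\xi\|_p\le C_p\|a\|\max_i\|\xi_i\|_p,\qquad
\|\xi'B\xi-E[\xi'B\xi]\|_p\le C_p\|B\|_F\max_i\|\xi_i\|_{2p}^2 .
\end{equation}

\section{Discussion on Assumptions}\label{app:ass}

In \cite{Li}, $\cF_n$ is generated by $x$ and a collection $\mathcal W_n$ that determines $W$. There $v=M(Q+\eta)$, where $\eta=x-E[x|\mathcal W_n]$ and $Q$ is $\mathcal W_n$-measurable with $\|Q\|^2=O_p(n)$. The pairs $(\epsilon_i,\eta_i)$ are independent across cells given $\mathcal W_n$, so the $\epsilon_i$ remain so given $\cF_n$. The required bounds on the moments of $\epsilon_i$ and on $M_{ii}$, $e$ and $\mu_i$ are assumed there directly.

It remains to check three conditions. First, Li assumes that $\sum_i(MQ)_i^4=O_p(n)$ and that the conditional fourth moments of the $\eta_i$ are uniformly $O_p(1)$. This gives $\sum_iv_i^4=O_p(n)$. Second, given $\mathcal W_n$, the variance of $V$ is $O_p(n)$, and its mean is at least $E[\|M\eta\|^2|\mathcal W_n]$, which is assumed to be of order $n$. This gives $n/V=O_p(1)$. Third, with $\bar e=E[e|\mathcal W_n]$, Li's Assumption 3 gives $\|e-\bar e\|=o_p(1)$ and $(1+\|Q\|)\|\bar e\|=o_p(\sqrt n)$. Hence $v'e=v'(e-\bar e)+Q'M\bar e+\eta'M\bar e=o_p(\sqrt n)$.

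Regularity in Assumption \ref{a2} takes the place of Cram\'er's condition. It holds, for large enough $L$, for standardized normal, gamma and beta variables and for Student variables with more than eight degrees of freedom. In each case $\tau$ is a polynomial of degree at most two on the support. If the quantities defining $\zeta_n$ are drawn from distributions with uniformly exponential tails, the factor $\zeta_n^5$ costs only a power of $\log n$.

\section{Proof of Theorem \ref{th1}}\label{app:th1}

We begin with three lemmas. Part (b) of the first is a randomized concentration inequality in the spirit of \cite{CS}.

\begin{lemma}\label{l1}
Let $\xi_1,\dots,\xi_n$ be independent and regular. Let $a,b\in\mathbb R^n$ with $\|a\|=1$, let $B$ be symmetric, and let $d\in\mathbb R$. Put
\begin{gather*}
S=a'\xi,\qquad\Delta=d+b'\xi+\xi'B\xi-\tr B,\qquad\kappa=E[S^3],\qquad\theta=E[S\Delta],\\
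\varrho=|d|+\|b\|^2+\|B\|_F^2+\|Ba\|+\Big\{\sum_ia_i^2\Big(a_i^4+b_i^2+\sum_jB_{ij}^2\Big)\Big\}^{1/2}.
\end{gather*}
Let $T$ equal $S/\sqrt{1+\Delta}$ on $\{|\Delta|\le1/2\}$. Then, for all $c\in\mathbb R$:

(a) $|P[T\le c]-G_{\kappa,\theta-\kappa}(c)|\le C\varrho$;

(b) $P[|T-c|\le\Xi]\le C(\varrho+\|\Xi\|_2+\|\nabla\Xi\|_2)$ for every locally Lipschitz function $\Xi\ge0$ of $\xi$.
\end{lemma}

\begin{proof}
We have $\sum_ia_i^4\le(\sum_ia_i^6)^{1/2}\le\varrho$ and $|\kappa|+|\theta|\le C\sqrt\varrho$. We may therefore assume $\varrho\le1$. Then $\|\Delta\|_4\le C\sqrt\varrho$, so $P[|\Delta|>1/2]\le C\varrho$. Hence we may take $T=S\varpi(\Delta)$, where $\varpi$ is a fixed smooth function that is bounded, has bounded derivatives, and equals $(1+t)^{-1/2}$ for $|t|\le1/2$. Below, $\varpi$ and $\varpi'$ are evaluated at $\Delta$.

Let $\tau_i$ be the Stein kernel of $\xi_i$ evaluated at $\xi_i$. By Fubini's theorem, $E[\xi_if(\xi_i)]=E[\tau_if'(\xi_i)]$ for locally Lipschitz $f$ with $E[\tau_i|f'(\xi_i)|]<\infty$. In particular, $E[\tau_i]=1$ and $E[\xi_i\tau_i]=E[\xi_i^3]/2$. With $\cD=\sum_ia_i\tau_i\partial_i$, it follows that
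\begin{equation}\label{eq:ibp}
E[S\Gamma]=E[\cD\Gamma]
\end{equation}
for the functions $\Gamma$ of $\xi$ used below. In each case integrability follows from H\"older's inequality and (\ref{eq:wh}).

Put $U=\cD S-1=\sum_ia_i^2(\tau_i-1)$ and $J=\cD\Delta$. Then $E[J]=\theta$ and
\[
J=a'b+2a'B\xi+\sum_ia_ib_i(\tau_i-1)+2\sum_{i,j}a_iB_{ij}(\tau_i-1)\xi_j.
\]
Terms of the double sum with different index sets $\{i,j\}$ are uncorrelated. Therefore
\begin{equation}\label{eq:mom}
\|S\|_8\le C,\qquad\|\Delta\|_4+\|U\|_4\le C\sqrt\varrho,\qquad\|J-\theta\|_2\le C\varrho .
\end{equation}

Let $Z\sim N(0,1)$. For a piecewise continuous $g$, let
\[
f_g(t)=\phi(t)^{-1}\int_{-\infty}^t\{g(r)-Eg(Z)\}\phi(r)\,dr,
\]
so that $f_g'(t)-tf_g(t)=g(t)-Eg(Z)$. At a jump of $g$ we define $f_g'$ by this equation. The chain rule still holds a.e., since $\partial_iT=0$ a.e.\ on each level set of $T$. Mills' ratio shows that $|f_g|+|f_g'|\le C$ if $|g|\le1$, and that $|f_g|\le C$ and $|f_g'(t)|\le C(1+|t|)$ if $|g(t)|\le1+|t|$. By (\ref{eq:ibp}), with $f=f_g$,
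\begin{equation}\label{eq:st}
Eg(T)-Eg(Z)=E[\cR_f],
\end{equation}
where
\[
\cR_f=f'(T)-\cD\{\varpi f(T)\}=\{1-\varpi^2(1+U)\}f'(T)-\varpi'J\{f(T)+Tf'(T)\}.
\]
Combining this with (\ref{eq:mom}) gives the first-order bound
\begin{equation}\label{eq:first}
|Eg(T)-Eg(Z)|\le C\sqrt\varrho\qquad\text{if }|g(t)|\le1+|t|.
\end{equation}

We next show that
\begin{equation}\label{eq:second}
E[(\Delta-U)g(T)]=(\theta-\kappa/2)E[Zg(Z)]+O(\varrho)\qquad\text{if }|g|\le1.
\end{equation}
Let $f=f_g$ and $\Gamma=\varpi f(T)$. The left side equals $d\,Eg(Z)+E[(\Delta-U)\{f'(T)-S\Gamma\}]$. By (\ref{eq:ibp}) and (\ref{eq:mom}),
\[
E[S\Delta\Gamma]=E[\Delta\cD\Gamma]+\theta E[\Gamma]+O(\varrho).
\]
The variable $U-a_i^2(\tau_i-1)$ does not depend on $\xi_i$. Integrating by parts in each $\xi_i$ therefore gives
\[
E[SU\Gamma]=E[U\cD\Gamma]-\sum_ia_i^3E[(\tau_i-1)\tau_i\partial_i\Gamma]+E\Big[\Gamma\sum_ia_i^3\xi_i(\tau_i-1)\Big].
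\]
Here $|\partial_i\Gamma|\le C\{|a_i|+(1+|S|)|\partial_i\Delta|\}$ and $\sum_i\|\partial_i\Delta\|_4^2\le C$. So the middle term is at most $C\sum_ia_i^4+C(\sum_ia_i^6)^{1/2}\le C\varrho$ in absolute value. The sum in the last term has mean $\kappa/2$ and standard deviation $O(\varrho)$. Hence the left side of (\ref{eq:second}) is
\[
E[(\Delta-U)\cR_f]-(\theta-\kappa/2)E[\Gamma]+O(\varrho).
\]
Since $|\cR_f|\le C\{|\Delta|+|U|+(|\theta|+|J-\theta|)(1+|S|)\}$, the first term is $O(\varrho)$ by (\ref{eq:mom}). By (\ref{eq:first}), $E[\Gamma]=Ef(Z)+O(\sqrt\varrho)$, and Gaussian integration by parts gives $Ef(Z)=-E[Zg(Z)]$. This proves (\ref{eq:second}).

Now let $f=f_g$ with $g(t)=1\{t\le c\}$. We have $1-\varpi^2(1+U)=\Delta-U+O(\Delta^2+|\Delta U|)$ and $\varpi'=-1/2+O(|\Delta|)$. By (\ref{eq:mom})--(\ref{eq:second}),
\begin{align*}
P[T\le c]-\Phi(c)&=E[(\Delta-U)f'(T)]+\tfrac\theta2E[f(T)+Tf'(T)]+O(\varrho)\\
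&=(\theta-\tfrac\kappa2)E[Zf'(Z)]+\tfrac\theta2E[f(Z)+Zf'(Z)]+O(\varrho).
\end{align*}
Gaussian integration by parts gives $Ef(Z)=\phi(c)$ and
\[
E[Zf'(Z)]=-\tfrac13E[(Z^3-3Z)g(Z)]=\tfrac13(c^2-1)\phi(c).
\]
The correction is thus $\phi(c)\{\kappa(1-c^2)/6+\theta c^2/2\}$, which proves (a).

For (b), let $\mathcal A=\{|T-c|\le\Xi\}$, and let $\Gamma$ be $T-c$ clipped to $[-\Xi,\Xi]$. Almost everywhere, $\cD\Gamma=\cD T$ on $\mathcal A$ and $\cD\Gamma=\pm\cD\Xi$ off $\mathcal A$. By (\ref{eq:ibp}),
\[
E[1_{\mathcal A}\cD T]\le E[|S|\Xi]+E|\cD\Xi|\le\|\Xi\|_2+C\|\nabla\Xi\|_2.
\]
Also $|\cD T-1|\le C(|\Delta|+|U|+|\theta S|)+C|S||J-\theta|$. Hence
\[
P[\mathcal A]\le\|\Xi\|_2+C\|\nabla\Xi\|_2+C\sqrt{\varrho P[\mathcal A]}+C\varrho,
\]
and (b) follows.
\end{proof}

\begin{lemma}\label{l2}
If $f$ is a polynomial of degree at most four in independent regular variables, then $C^{-1}\Var f\le E\|\nabla f\|^2\le C\Var f$.
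\end{lemma}

\begin{proof}
First take one variable $\xi$, and let the coefficient vector of $f$ have norm one. Then $\|f(\xi)\|_2\le C$. The function $\tau p$ is a probability density bounded by $1/2$, with $\int|t|\tau p\le C$. On any bounded interval, the Lebesgue measure of $\{|f|\le\varepsilon\}$ tends to zero with $\varepsilon$, uniformly over such $f$. Hence
\[
C^{-1}\le\int|f|\tau p\le\|f(\xi)\|_2\|\tau(\xi)\|_2 .
\]
So the $L^2$ norm and the coefficient norm are equivalent. It follows that $\Var f(\xi)$ and $E[f'(\xi)^2]$ are both comparable to the sum of the squared nonconstant coefficients.

In several variables, apply this to each coordinate with the others fixed, and write $\Var_i$ for the variance in coordinate $i$. The Hoeffding decomposition of $f$ has order at most four, so $\Var f\le\sum_iE[\Var_if]\le4\Var f$.
\end{proof}

Assumption \ref{a3} implies
\begin{equation}\label{eq:D}
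\|D\|\le C\zeta^2,\qquad\|D\|_F\le C\zeta\sqrt n,\qquad\|D\mu\|+\|Dx\beta_0\|+\|Dv\|\le C\zeta^2\sqrt n .
\end{equation}
Under $H_0$ and Assumption \ref{a2}, $\tilde u=Mu$, $E[\acute\Sigma]=s^2\asymp n$ and $E[\hat\Sigma]\asymp n$. By (\ref{eq:wh}),
\begin{equation}\label{eq:Sig}
\|\acute\Sigma-s^2\|_4+\|\hat\Sigma-E\hat\Sigma\|_4\le C\zeta^2\sqrt n .
\end{equation}

\begin{lemma}\label{l3}
Under $H_0$ and Assumptions \ref{a2} and \ref{a3}, for $n\ge4$,
\[
\|\hat K-K\|_2+\|\hat\Lambda-\Lambda\|_2\le C\zeta^5R_n\sqrt n.
\]
\end{lemma}

\begin{proof}
Let $\nu=W\gamma$, so that $Y=\nu+u$ and $M\nu=0$. Define $U_l=\sum_{i\ne j}m_iM_{ij}\psi^{(l)}_{ij}\sigma_i^2\nu_j$. Since $\sum_{j\ne i}M_{ij}\nu_j=-M_{ii}\nu_i$,
\begin{equation}\label{eq:U}
U_1=-\sum_iv_i^3\sigma_i^2\nu_i,\qquad U_2-U_1=\nu'DM(v\circ\sigma^2).
\end{equation}

\emph{Bias of $\hat U_l$.} Drop the superscript $l$ and put $\psi_{ij}^\pm=(\psi_{ij}\pm\varsigma_{ij}\psi_{ji})/2$. For both values of $l$,
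\begin{equation}\label{eq:psi}
|\psi^+_{ij}|\le C\zeta^3,\qquad|\psi^-_{ij}|\le C\zeta^2|z_i-\varsigma_{ij}z_j|=C\zeta^2\delta_{ij}d_{ij}.
\end{equation}
For $i\ne j$ we have $E[\tilde u_iY_iY_j]=M_{ii}\sigma_i^2\nu_j+M_{ij}\sigma_j^2\nu_i$. As $\psi_{ji}^\pm=\pm\varsigma_{ij}\psi_{ij}^\pm$, the coefficient of $\sigma_i^2\nu_j$ in $E[\hat U_l]$ is
\[
M_{ii}A_{ij}+M_{ij}A_{ji}=m_iM_{ij}\Big(\psi^+_{ij}+\frac{1-|\rho_{ij}|}{\delta_{ij}}\psi^-_{ij}\Big).
\]
This equals the coefficient in $U_l$ unless $1-|\rho_{ij}|<n^{-1/2}$. In that case $\delta_{ij}=n^{-1/2}$ and $|M_{ij}|\ge1/(2L)$. By (\ref{eq:psi}), the Cauchy--Schwarz inequality and $\sum_{i,j}M_{ij}^2\le n$,
\begin{equation}\label{eq:bias}
|E\hat U_l-U_l|\le C\zeta^3n^{-1/2}\sum_{i\ne j}M_{ij}^2d_{ij}\le C\zeta^3R_n\sqrt n .
\end{equation}

\emph{Variance of $\hat U_l$.} For a matrix $A$, let $\|A\|_\star$ be the supremum of $\max\{\|A\eta\|_2,\|A'\eta\|_2\}$ over random vectors $\eta$ with $\max_i\|\eta_i\|_2\le1$. This is a norm, and $\|A\|_F\le\|A\|_\star\le\sqrt n\|A\|$. The polynomial $f=\sum_{i,j}A_{ij}\tilde u_iY_iY_j$ has gradient
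\[
\nabla_uf=M(Y\circ AY)+\tilde u\circ AY+A'(\tilde u\circ Y).
\]
By (\ref{eq:wh}), $\|Y_i\|_4\le C\zeta$, $\|\tilde u_i\|_4\le C$ and
\[
\sum_i\|(AY)_i\|_4^2\le C(\|A\nu\|^2+\|A\|_F^2)\le C\zeta^2\|A\|_\star^2.
\]
Lemma \ref{l2} therefore gives
\begin{equation}\label{eq:var}
\Var f\le C\zeta^4\|A\|_\star^2 .
\end{equation}
Write $A^{(l)}=A^0+A^1$, where all three matrices have zero diagonal and $A^0_{ij}=M_{ij}\psi_{ij}/m_i$. The matrix $A^0$ is obtained from $M$ by multiplying on each side by a diagonal matrix and deleting the diagonal. Hence $\|A^0\|\le C\zeta^3$. Since $0\le1-\delta_{ij}\le|\rho_{ij}|$, (\ref{eq:psi}) gives
\[
|A^1_{ij}|\le C\zeta^2M_{ij}^2(\zeta+d_{ij}).
\]
This bound is symmetric in $(i,j)$, and $\sum_jM_{ij}^2\le1$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\|A^1\|_\star^2\le C\zeta^4\sum_i\Big\{\sum_{j\ne i}M_{ij}^2(\zeta+d_{ij})\Big\}^2\le C\zeta^4\sum_{i\ne j}M_{ij}^2(\zeta+d_{ij})^2\le C\zeta^6R_n^2n.
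\]
With (\ref{eq:bias}) and (\ref{eq:var}), this yields $\|\hat U_l-U_l\|_2\le C\zeta^5R_n\sqrt n$.

\emph{The remaining terms.} We have $E[Y_i^2\tilde u_i]=M_{ii}(E[u_i^3]+2\nu_i\sigma_i^2)$. By (\ref{eq:U}), the first sum in $\hat K$ has mean $K-2U_1$. Its standard deviation is at most $C\zeta^5\sqrt n$, by (\ref{eq:var}) with a diagonal $A$. This proves the bound for $\hat K$.

By (\ref{eq:U}) and $\mu=\nu+x\beta_0$,
\[
\Lambda=U_2-U_1+\beta_0\sum_i(MDx)_iv_i\sigma_i^2-(\mu'Dv)s^2/V .
\]
The term in $\hat\Lambda$ containing $\beta_0$ is unbiased for its counterpart here. It has the form $\sum_ic_iY_i\tilde u_i$ with $\|c\|\le C\zeta^3\sqrt n$, so its standard deviation is at most $C\zeta^4\sqrt n$. Finally, by (\ref{eq:D}) and (\ref{eq:Sig}),
\[
\|(y'Dv)\acute\Sigma-(\mu'Dv)s^2\|_2\le\|u'Dv\|_4\|\acute\Sigma\|_4+|\mu'Dv|\,\|\acute\Sigma-s^2\|_2\le C\zeta^4n^{3/2}.
\]
Dividing by $V$ completes the proof.
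\end{proof}

\subsection*{Proof of part (ii)}

Let $r_n=\zeta^5R_n/n$. By enlarging the constants, we may assume that $n$ is large.

\emph{Expansion of $F_n$.} Let $N=(DH+HD)/2$. Since $H\mu=0$, the statistic $t_n$ has the form in Lemma \ref{l1} with
\begin{equation}\label{eq:rep}
a=\frac{\sigma\circ v}s,\quad b=\frac{\sigma\circ HD\mu}{s^2},\quad B_{ij}=\frac{\sigma_iN_{ij}\sigma_j}{s^2},\quad d=\tr B-1.
\end{equation}
Here $B_{ii}=a_i^2(1-z_i^2/V)$, $a'b=\lambda$ and $\theta=a'b+\sum_ia_iB_{ii}E[\xi_i^3]$. Therefore
\begin{equation}\label{eq:d}
|d|+|\theta-\kappa-\lambda|\le C\max_iz_i^2/V .
\end{equation}
By (\ref{eq:D}), $\|b\|^2\le C\zeta^4/n$ and $\|B\|+\|B\|_F^2+\max_ia_i^2\le C\zeta^2/n$. Thus $\varrho\le C\zeta^4/n$, and Lemma \ref{l1}(a) gives the first claim in (\ref{eq:edge}). Also
\begin{equation}\label{eq:kl}
|\kappa|+|\lambda|\le C\zeta^2/\sqrt n\le n^{-1/4}.
\end{equation}

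\emph{Expansion of $F_n^*$.} Let $\cE=\{|\acute\Sigma-s^2|\le s^2/2,\ \hat\Sigma\ge E[\hat\Sigma]/2\}$. By (\ref{eq:Sig}), $P[\cE^c]\le C\zeta^8/n^2$. Write $X\preceq r$ if there is a vector $\Pi$ of polynomials in $\xi$ of degree at most four such that $|X|\le\|\Pi\|$ on $\cE$ and $\|\Pi\|_2\le Cr$. Stacking the vectors shows that this relation is preserved when a bounded number of terms are added.

On $\cE$, we have $\hat s^2\asymp n$, and $\sigma^*$ is a bounded scalar multiple of $\tilde u$. Also $H\hat\mu=0$, $v'(\hat\mu-x\beta_0)=0$ and $\sum_iv_i^2\sigma_i^{*2}=\hat s^2$. Given the data, (\ref{eq:rep}) and (\ref{eq:d}) therefore hold for $t_n^*$ with $(\sigma^*,\hat\mu,\hat s,\omega)$ in place of $(\sigma,\mu,s,\xi)$. We mark the resulting quantities with a star. Put $g=HD\hat\mu$ and $h=N(v\circ\tilde u^2)$. On $\cE$,
\begin{align*}
\varrho^*\le{}&\frac{C\zeta^2}n+\frac C{n^2}\Big(\sum_i\tilde u_i^2g_i^2+\sum_{i,j}N_{ij}^2\tilde u_i^2\tilde u_j^2\Big)\\
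&+\frac C{n^{3/2}}\Big\{\sum_i\Big(\tilde u_i^2h_i^2+v_i^6\tilde u_i^6+v_i^2\tilde u_i^4g_i^2+v_i^2\tilde u_i^4\sum_jN_{ij}^2\tilde u_j^2\Big)\Big\}^{1/2}.
\end{align*}
We have $g=HD\mu+HD(I-M)u$. Each $h_i$ is a quadratic form in $u$ whose matrix has squared Frobenius norm at most $\sum_jN_{ij}^2v_j^2$, and $\|Eh\|^2\le C\|N\|^2V$. Hence (\ref{eq:wh}) and (\ref{eq:D}) give
\[
\|\tilde u_i\|_8\le C,\qquad\sum_i\|g_i\|_8^2+\sum_i\|h_i\|_4^2\le C\zeta^4n .
\]
In the bound for $\varrho^*$, the first parenthesis is thus a quartic polynomial with $L^2$ norm at most $C\zeta^4n$. The expression in braces is a sum of squares of cubic polynomials, with mean at most $C\zeta^6n$. Consequently $\varrho^*\preceq\zeta^4/n$, and Lemma \ref{l1}(a) gives
\begin{equation}\label{eq:star}
\sup_c|F_n^*(c)-G_{\kappa^*,\lambda^*}(c)|\preceq\zeta^4/n .
\end{equation}
This completes the proof of (\ref{eq:edge}).

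\emph{The correction.} By (\ref{eq:kl}), clipping does not increase the errors of $\hat\kappa$ and $\hat\lambda$. On $\cE$, therefore,
\[
|\hat\kappa-\kappa|+|\hat\lambda-\lambda|\le Cn^{-3/2}\big(|\hat K-K|+|\hat\Lambda-\Lambda|+\zeta^2|\acute\Sigma-s^2|\big).
\]
The three differences on the right are polynomials of degree at most three. By Lemma \ref{l3} and (\ref{eq:Sig}),
\begin{equation}\label{eq:est}
|\hat\kappa-\kappa|+|\hat\lambda-\lambda|\preceq r_n .
\end{equation}
Let $\iota=|\kappa^*|+|\lambda^*|+|\hat\kappa|+|\hat\lambda|$. We have $\kappa^{*2}+\lambda^{*2}\le C\varrho^*$, and the left side of (\ref{eq:est}) is bounded. Hence (\ref{eq:kl}) and (\ref{eq:est}) give $\iota^2\preceq r_n$. We claim that
\begin{equation}\label{eq:tr}
\sup_t|G_{\hat\kappa,\hat\lambda}(\mathsf g(t))-G_{\kappa^*,\lambda^*}(t)|\le C\iota^2 .
\end{equation}
This is trivial if $\iota>1$, so let $\iota\le1$. Since $1+b_1t+b_1^2t^2/3\ge1/4$, every point between $t$ and $\mathsf g(t)$ has absolute value at least $|t|/4-1$. Gaussian decay therefore absorbs all powers of $t$ in the Taylor remainders. Uniformly in $t$,
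\[
G_{\hat\kappa,\hat\lambda}(\mathsf g(t))=G_{\hat\kappa,\hat\lambda}(t)+\phi(t)(b_0+b_1t^2)+O(\iota^2)=G_{\kappa^*,\lambda^*}(t)+O(\iota^2),
\]
which is (\ref{eq:tr}).

As $\mathsf g'(t)=(1+b_1t)^2$, the map $\mathsf g$ is an increasing bijection, and $F_n^\dagger(\mathsf g(t))=F_n^*(t)$. Combining (\ref{eq:star})--(\ref{eq:tr}) gives
\begin{equation}\label{eq:fin}
\sup_c|F_n^\dagger(c)-G_{\kappa,\lambda}(c)|\preceq r_n .
\end{equation}
Together with (\ref{eq:edge}), $P[\cE^c]\le Cr_n^2$ and $|F_n-F_n^\dagger|\le1$, this proves (\ref{eq:main}).

\emph{Size.} Let $\Xi=\|\Pi\|$ be the bound in (\ref{eq:fin}). Applying Lemma \ref{l2} to each entry of $\Pi$ gives $\|\Xi\|_2+\|\nabla\Xi\|_2\le Cr_n$. By (\ref{eq:kl}), $G_{\kappa,\lambda}-\Phi$ and its derivative are uniformly $O(n^{-1/4})$. So, for large $n$, there is a point $c_\alpha$ with $G_{\kappa,\lambda}(c_\alpha)=\alpha$. Moreover, $G_{\kappa,\lambda}(t)-\alpha$ has the sign of $t-c_\alpha$ and absolute value at least $\varepsilon\min\{|t-c_\alpha|,1\}$, where $\varepsilon>0$ depends only on $\alpha$. The events $\{F_n^\dagger(t_n)\le\alpha\}$ and $\{t_n\le c_\alpha\}$ can therefore differ only on
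\[
\cE^c\cup\{\Xi\ge\varepsilon\}\cup\{|t_n-c_\alpha|\le\Xi/\varepsilon\}.
\]
This event has probability at most $C_\alpha r_n$, by Markov's inequality and Lemma \ref{l1}(b). Since $|F_n(c_\alpha)-\alpha|\le Cr_n$, (\ref{eq:size}) follows. \qed

\subsection*{Proof of part (i)}

All moments here are conditional on $\cF_n$. Because the cells are independent and of bounded size, $\|a'\epsilon\|_4\le C_n\|a\|$ and $\Var(\epsilon'B\epsilon)\le C_n\|B\|_F^2$ for all $a$ and $B$, with $C_n=O_p(1)$. Assumption \ref{a1} gives $\|D\|_F=O_p(\sqrt n)$, $\|D\mu\|=o_p(n)$ and $s^2/n+n/s^2=O_p(1)$.

We have $\acute\Sigma=(\mu+\epsilon)'DM(\epsilon+e)$ and $E[\epsilon'DM\epsilon]=s^2$, so $\acute\Sigma=s^2+o_p(n)$. Lyapunov's theorem, applied to the cells, gives $v'u/s\to N(0,1)$ in distribution. Also
\[
y'DHy=\acute\Sigma-(y'Dv)(v'u)/V=s^2+o_p(n).
\]
Hence $t_n\to N(0,1)$ in distribution.

The variable $\|v\circ M\epsilon\|^2$ has mean at least $V\min_i\sigma_i^2\min_iM_{ii}$ and variance $O_p(n)$, while $\|v\circ Me\|=O_p(n^{1/4})$. Thus $n/\hat\Sigma=O_p(1)$ and $\hat s^2/\hat\Sigma=O_p(1)$. Next, $\max_i\|\tilde u_i\|_4=O_p(1)$, and $g=HD\{\mu-Me+(I-M)\epsilon\}$ satisfies $\sum_i\|g_i\|_4^2=o_p(n^2)$. Markov's inequality applied to the starred version of (\ref{eq:rep}) now gives
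\[
\sum_ia_i^{*4}+\|b^*\|^2+\|B^*\|_F^2+|d^*|=o_p(1).
\]
By Lyapunov's theorem and Chebyshev's inequality, the conditional law of $t_n^*$ converges to $N(0,1)$ in probability. The same display gives $|\kappa^*|+|\lambda^*|=o_p(1)$. Hence $|b_0|+|b_1|=o_p(1)$, and $t_n^\dagger$ has the same limit. Since $\Phi$ is continuous, all three cdfs converge uniformly. \qed

\section{Proof of Proposition \ref{pr1}}

Write $z_i-\varsigma_{ij}z_j=\ell_{ij}'x$, where $\ell_{ij}=M_{\cdot i}/m_i-\varsigma_{ij}M_{\cdot j}/m_j$ and $M_{\cdot i}$ is column $i$ of $M$. Then $\|\ell_{ij}\|^2=2(1-|\rho_{ij}|)$. Since $\sum_jM_{ij}^2=m_i^2$, every vector $a$ satisfies
\begin{equation}\label{eq:l}
\sum_{i\ne j}M_{ij}^2(\ell_{ij}'a)^2\le4\|Ma\|^2 .
\end{equation}
Pairs with $|\rho_{ij}|=1$ have $\ell_{ij}=0$, and all other pairs have $\delta_{ij}\ge\max\{\underline\delta,n^{-1/2}\}$. Taking $a=x$ gives $R_n^2\le1+4\min\{n,\underline\delta^{-2}\}$. Because $I-M$ is positive semidefinite, $|M_{ij}|\le\bar h$ for $i\ne j$. If $\bar h<1/2$, it follows that $|\rho_{ij}|\le\bar h/(1-\bar h)\le2\bar h$. This proves (i).

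For (ii), $\ell_{ij}'W=0$ and $E[(\ell_{ij}'\eta)^2|W]/\delta_{ij}^2\le2L/\delta_{ij}\le2L\sqrt n$. Taking $a=Q$ in (\ref{eq:l}), we obtain
\[
E[V(R_n^2-1)\,|\,W]\le2Ln^{3/2}+4n\|Q\|^2 .
\]
The claim follows from Markov's inequality. \qed

\section{Proof of Theorem \ref{th2}}\label{app:th2}

We use Le Cam's method with two hypotheses and with two mixtures; see \citet[Chapter 2]{Tsy}. Recall that if a smooth family $(P_\eta)$ has Fisher information at most $I$, then the squared Hellinger distance between $P_\eta$ and $P_{-\eta}$ is at most $\eta^2I$. Lemma \ref{l1}(a) with $\Delta=0$ gives
\begin{equation}\label{eq:zero}
F_n(0)=\tfrac12+\tfrac16\phi(0)K/s^3+O(n^{-1}),\qquad s^2\asymp n .
\end{equation}

For $|\theta|\le1/4$, let
\[
f_\theta(t)=\phi(t)\{1+\theta\exp(1/2)\sin t\}.
\]
This density lies between $\phi/2$ and $3\phi/2$, and its first three moments are $\theta$, $1$ and $2\theta$. Let $P_\theta$ be the corresponding centered law. It has variance $1-\theta^2$ and third moment $2\theta^3-\theta$. By Mills' ratio its Stein kernel is uniformly bounded. Hence independent errors with laws $P_{\theta_i}$ satisfy Assumption \ref{a2} once $L$ exceeds an absolute constant.

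\emph{Part (i).} Take $\gamma=0$ and $u_i\sim P_{\theta_i}$. The two hypotheses are $\theta_i=\pm\ell n^{-1/2}\operatorname{sign}(v_i)$, for a constant $\ell$. Since $\sum_i|v_i|^3\ge V^{3/2}/\sqrt n$, (\ref{eq:zero}) shows that the two values of $F_n(0)$ differ by at least $2/n$ if $\ell$ is large enough and $n\ge n_0$. The family $P_\theta$ has bounded Fisher information. So the Hellinger affinity between the two sample distributions is at least $(1-C\ell^2/n)^n$, which is bounded away from zero. The error probabilities of any test between them thus have a sum bounded away from zero. This proves (i).

\emph{Part (ii): the prior.} Fix a smooth, even, nonnegative and nonzero function $b$ supported inside $(-1/4,1/4)$, with $|b''|+|b'''|\le1$. For $|\eta|\le1$, generate one block as follows.
\begin{enumerate}
\item Draw $\upsilon$ from the density $p_0(\upsilon)=\cos^2(\pi\upsilon/2)$ on $[-1,1]$.
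\item Given $\upsilon$, draw $\theta_1,\dots,\theta_k$ independently from the density $p_1=2+\upsilon b''-\eta b'''$ on $[-1/4,1/4]$. Note that $p_1\ge1$.
\item Draw $X_{gj}\sim f_{\theta_g}$ independently for $g\le k$ and $j=1,2$. Set $y_{gj}=X_{gj}-\bar\theta$, where $\bar\theta=k^{-1}\sum_g\theta_g$.
\end{enumerate}
Given $\theta$, the means $\theta_g-\bar\theta$ are constant on pairs, sum to zero and are bounded by one. The errors are independent with laws $P_{\theta_g}$. So the prior is supported on the model.

\emph{Information.} Let $\bar p_\eta$ be the marginal density of the block. We show that its Fisher information for $\eta$ is at most $C/k$. Define
\[
\Psi(\theta,t)=\prod_{g,j}f_{\theta_g}(y_{gj}+t),\qquad\Psi_r(\theta)=k^{-r}\partial_t^r\Psi(\theta,t)\big|_{t=\bar\theta},
\]
so that $\Psi_0$ is the density of the block given $\theta$. For fixed $t$, $\Psi$ is quadratic in each $\theta_g$. The derivative $\partial_g$ of $\Psi_r$ in $\theta_g$ corresponds to the operator $\partial_{\theta_g}+k^{-1}\partial_t$. Expanding $\partial_{\theta_g}^3\Psi=0$ therefore gives
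\[
\partial_g^3\Psi_0=3\partial_g^2\Psi_1-3\partial_g\Psi_2+\Psi_3 .
\]
Integrate by parts three times in $\theta_g$, use this identity, and integrate by parts back. This yields
\[
\partial_\eta\bar p_\eta=\sum_g\int p_0(\upsilon)\{3b''(\theta_g)\Psi_1+3b'(\theta_g)\Psi_2+b(\theta_g)\Psi_3\}\prod_{g'\ne g}p_1(\theta_{g'})\,d\theta\,d\upsilon .
\]
Now $\sum_gb''(\theta_g)\prod_{g'\ne g}p_1(\theta_{g'})=\partial_\upsilon\prod_gp_1(\theta_g)$, so the first term can be integrated by parts in $\upsilon$. It follows that the score $\partial_\eta\log\bar p_\eta$ is the conditional expectation, given the observations, of
\begin{equation}\label{eq:score}
-3\frac{p_0'(\upsilon)}{p_0(\upsilon)}\frac{\Psi_1}{\Psi_0}+3\Big(\sum_g\frac{b'(\theta_g)}{p_1(\theta_g)}\Big)\frac{\Psi_2}{\Psi_0}+\Big(\sum_g\frac{b(\theta_g)}{p_1(\theta_g)}\Big)\frac{\Psi_3}{\Psi_0}.
\end{equation}

Let $l_r=\sum_{g,j}(\log f_{\theta_g})^{(r)}(X_{gj})$. For $r=1,2,3$, the ratios $k^r\Psi_r/\Psi_0$ are $l_1$, $l_1^2+l_2$ and $l_1^3+3l_1l_2+l_3$. Given $(\upsilon,\theta)$, $l_1$ is a sum of independent centered variables with bounded sixth moments, and $|l_2|+|l_3|\le Ck$. Hence
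\[
E[(\Psi_r/\Psi_0)^2\,|\,\upsilon,\theta]\le Ck^{-r}.
\]
The three multipliers in (\ref{eq:score}) have second moments at most $C$, $Ck$ and $Ck^2$; the second bound uses $\int b'=0$. The Fisher information is therefore at most $C/k$.

\emph{Separation.} Let $c_g=v_{g1}^3+v_{g2}^3$. The sum $v_{g1}+v_{g2}$ is twice the block mean of $x$, so $c_g$ has the same sign throughout each block. Let $\eta_0=c_1\min\{1,k/\sqrt n\}$. Under hypothesis $\pm$, generate the blocks independently, with $\eta$ equal to $\pm\eta_0$ times that sign. The squared Hellinger distance between the two marginal distributions is at most $(n/2k)\,C\eta_0^2/k\le Cc_1^2$. Choose $c_1$ so small that their total variation distance is at most $1/2$.

Put $\Theta=\eta_0\sum_g|c_g|$. We have $K=\sum_gc_g(2\theta_g^3-\theta_g)$. Since $b$ is even, $E[\theta_g|\upsilon]=0$ and $E[\theta_g^3|\upsilon]=6\eta\int b$. Given all the $\upsilon$'s, $K$ thus has mean $\pm12\Theta\int b$ and variance at most $Cn$.

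Suppose that $\Theta\ge\ell\sqrt n$ for a large constant $\ell$. By Chebyshev's inequality and (\ref{eq:zero}), under hypothesis $\pm$,
\[
\pm\{F_n(0)-\tfrac12\}\ge C^{-1}n^{-3/2}\Theta
\]
with prior probability at least $0.9$. Every estimator satisfies $P_+[\hat F\le\frac12]+P_-[\hat F>\frac12]\ge\frac12$. Under one of the hypotheses its error is therefore at least $C^{-1}n^{-3/2}\Theta$ with probability at least $0.15$. This proves (ii) in this case. If $\Theta<\ell\sqrt n$, (ii) follows from (i) after decreasing $c_0$. \qed

\end{document}
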